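# PAIR: Optimal Finite-Sample Attribution of Changes Across Recurring Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

A time series that alternates between two regimes may be changing its causal mechanisms or only its noise levels. The recent SEAM method chooses between these explanations and no change. Its consistency theorem needs a dimension condition, a good initialization and at most eight switches. We introduce PAIR (Past Averages as Instruments for Regimes), a rule for the same decision that never estimates the regime labels, and we determine how much data the decision requires.

PAIR has level $\alpha$ at every sample size, dimension and lag order, without stability or moment assumptions. This holds when nothing changes, and also under a large class of changes confined to the noise. Suppose the regimes switch $J$ times and lie $\Delta$ nats per row from one law and $\kappa$ from one mechanism. Under stability and moment conditions, PAIR reports the mechanism change from on the order of
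$$\frac{\log(1/\alpha)}{\kappa}+\sqrt{\frac{J\log(1/\alpha)}{\Delta\kappa}}$$
rows, provided the average run has length at least of order $\log(2+1/\kappa)$. We prove a matching lower bound for every pair of Gaussian regimes, in the worst case over labelings. Replacing $\kappa$ by $\Delta$ gives the optimal sample size for detecting a change of either kind.

## 1 Introduction

When an economy becomes calmer, its policy may have changed, or its shocks may have become smaller (Sims & Zha, 2006). When two river gauges move together differently in spring and winter, the direction of influence may have reversed, or one river may have become noisier (Anonymous, 2027). In each case only the first explanation changes what an intervention would do.

Anonymous (2027) posed this question for one series with two recurring regimes and unknown boundaries. That paper's method, SEAM, searches over labels and graphs with a description-length score, and its Theorem 1 gives conditions for a consistent report. The theorem leaves open whether a false mechanism report can be controlled in finite samples once there are lags, or at all when the noise levels change. It also gives no sample size.

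Earlier work covers special cases. Exact break tests for dynamic regressions assume an error law known up to scale (Dufour & Kiviet, 1996; Kiviet & Dufour, 1997). Sequential invariant prediction needs no labels, but its null hypothesis has Gaussian errors of constant variance (Pfister et al., 2019). Perron et al. (2020) separate coefficient breaks from variance breaks asymptotically, in one given regression with a bounded number of breaks. Closest in its rate is the work of Zhang & Weinberger (2022), who estimate a Gaussian mean whose sign follows a Markov chain. Their local minimax rate, sharp up to logarithmic factors, has the same shape as ours. Their model has known noise, no lagged effects and no unknown graph. The factor $\sqrt J$ for detection alone is familiar from Gaussian signal detection (Ingster & Suslina, 2003).

PAIR uses the second moments of recent rows as instruments. These need only be slightly correlated with the current regime, so the rule can work even when the individual runs are too short to label.

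**Contributions.**

- **A rule without a label search** (Section 3). The report is computed from eigenvalues, with no initialization or resampling.
- **Finite-sample validity** (Theorem 1(i)). The level holds with lags, arbitrary innovation laws and changes in the noise.
- **The optimal sample size** (Theorem 1(ii)–(iii)). Upper and lower bounds agree in $\kappa$, $\Delta$, $J$ and $\alpha$.
- **Consistency of all three answers** (Corollary 2). Slightly more than two moments suffice.

Table 1 compares the two main theorems. The new guarantees concern PAIR, not SEAM's search.

**Table 1: Scope of the guarantees.**

| | SEAM, Theorem 1 | PAIR, Theorem 1 |
|---|---|---|
| No change, with lags | asymptotic; stable, Gaussian; dimension condition | level $\alpha$ for all $N,d,p$, coefficients and laws |
| Change in the noise only | no guarantee | level $\alpha$ on $\mathscr H_0(m)$ (Section 2) |
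| Mechanism change | consistent, given conditions on the initialization and surrogates | finite-sample power without such conditions |
| Number of switches | at most 8 | up to order $N/\log(2+1/\kappa)$ |
| Converse | an example with $\kappa=0$ | matching bound for every Gaussian pair |

## 2 Problem Setup

**Model.** We observe rows $x_1,\dots,x_N\in\mathbb R^d$ and the initial lags $u_1$. Here $u_t=(x_{t-1},\dots,x_{t-p})$, and $p\ge0$ is an upper bound on the lag order. For fixed unknown labels $z_t\in\{0,1\}$,
$$x_t=B_{z_t}^\top x_t+A_{z_t}^\top u_t+\varepsilon_t. \tag{1}$$
Each $B_r$ is supported on a directed acyclic graph (DAG), and the two DAGs may have different causal orders. Throughout, $u_1$ and all the $\varepsilon_{t,j}$ are mutually independent.

Put $w_t=(x_t,u_t)\in\mathbb R^k$, where $k=d(1+p)$. In companion form, $w_t=F_{z_t}w_{t-1}+\xi_t$ with $\xi_t=((I-B_{z_t}^\top)^{-1}\varepsilon_t,0)$ and $w_0=(u_1,0)$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_q$ for the Euclidean, Frobenius and $L^q$ norms.

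**Three possible answers.** The report is *no change*, a *scale change* or a *mechanism change*. It is protected under two hypotheses, both of which require $(A_0,B_0)=(A_1,B_1)$.

- Under $\mathscr H_1$, the $\varepsilon_t$ are identically distributed.
- Under $\mathscr H_0(m)\supset\mathscr H_1$, their laws may vary with $t$. For each $j$, the difference $\varepsilon_{t,j}-\varepsilon_{t+1,j}$ is symmetric about zero for all but at most $m$ times $t$.

Thus $\mathscr H_0(m)$ allows $m$ changes between arbitrary noise laws and any number of changes between symmetric ones. Every scale change in SEAM's model lies in $\mathscr H_0(8)$.

The next assumption is not needed for the level. It has constants $K\ge4$ and $q\ge2$.

**Assumption 1** (Regular alternatives).

(i) *Regimes.* There are at most $J$ switches, and regime $r$ holds a fraction $\pi_r\ge1/K$ of the rows.

(ii) *Mechanisms.* All coefficients are at most $K$ in absolute value. For every binary sequence $r_1,\dots,r_t$ with at most $J$ switches, $\|F_{r_t}\cdots F_{r_1}\|\le Ke^{-t/K}$.

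(iii) *Innovations.* The law of $\varepsilon_t$ depends only on $z_t$. Its coordinates have mean zero and variance at least $1/K$, and $\|\varepsilon_t\|_{4q},\|u_1\|_{4q}\le K$.

For fixed $J$, any two stable regimes satisfy (ii) for some $K$. No minimum run length is imposed.

**The gaps.** Let $\mathbb E_r$ denote expectation under the stationary law of regime $r$. For a one-regime linear model $\mathcal M$, consider the $\mathbb E_r$-expected Gaussian log-likelihood of a row given its lags. Let $\mathcal L_r(\mathcal M)$ be its shortfall below the best possible value. SEAM's gaps are
$$\Delta=\min_{\mathcal M}\sum_r\pi_r\mathcal L_r(\mathcal M),\qquad \kappa=\min_{\mathcal M_0,\mathcal M_1}\sum_r\pi_r\mathcal L_r(\mathcal M_r),$$
where $\mathcal M_0$ and $\mathcal M_1$ have the same coefficients but may have different variances. Hence $0\le\kappa\le\Delta$.

## 3 PAIR

PAIR takes a level $\alpha$, an integer $m\ge0$ and a guess $J_0\ge1$ for the number of switches. The choice $m=J_0=8$ corresponds to SEAM's setting.

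If an equation has constant coefficients, its differenced residuals are orthogonal to every instrument built from the past. If its coefficients switch, a compromise value can still satisfy the constant instrument. An instrument correlated with the labels requires a different compromise, and PAIR detects the conflict.

**Blocks and instruments.** At scale $s=0,1,\dots$, put $n=2^sJ_0$ and $L=2\lfloor N/(2n+6)\rfloor$. We use all scales with $L\ge2$. Cut the first $(n+3)L$ rows into consecutive blocks $I_{-2},\dots,I_n$ of length $L$. Let $\mathcal T=I_1\cup\dots\cup I_n$ and $G_i=L^{-1}\sum_{t\in I_i}w_tw_t^\top$.

There are $1+2k^2$ instruments $g=(g_1,\dots,g_n)$. One is $g\equiv1$. The others are
$$g_i=\frac1n\sum_{l=1}^{i-2}\phi(X_i-X_l),\qquad X_i=\sqrt L\,G_{i-2}[o],$$
where $o$ is a matrix position and $\phi$ is either the identity or clipping to $[-1,1]$. For $t\in I_i$, write $g(t)=g_i$ and $\bar g(t)=\max(1,|g_i|)$.

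**The statistics.** An *equation* consists of a variable $j$ and a set $P$ of other variables. Put $v_t=(u_t,x_{t,P})$ and $y_t=(v_t,x_{t,j})$. With $G_i$ restricted to the coordinates of $y_t$, define
$$M_g=\sum_{t\in\mathcal T\text{ odd}}g(t)\,v_t(y_t-y_{t+1})^\top,\qquad W_g=\frac Ln\sum_{1\le i<l\le n}g_i(G_i-G_l).$$

**The threshold.** Let $Q$ be the mean of $|w_t|^4$ over $\mathcal T$. Let $R_g$ be the sum of the $m$ largest values of $\bar g(t)|w_t||w_t-w_{t+1}|$ over odd $t\in\mathcal T$, or of all of them if there are fewer. Set
$$V_g=4\sum_{t\in\mathcal T}\bar g(t)^2(|w_t|^4+Q),\qquad \ell_s=\log\frac{2d(1+2k^2)(s+1)(s+2)}{\alpha},$$
$$\tau_g=R_g+\sqrt{(N+V_g)\{2\ell_s+\log(1+V_g/N)\}}.$$
Since $\bar g\ge1$, we have $\tau_g\ge\tau_1$.

**Decision and report.** An equation is declared *regime-specific* if, for some scale and instrument,
$$\lambda_{\min}(M_1^\top M_1+M_g^\top M_g)>2\tau_g^2. \tag{2}$$
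Otherwise it is declared *graded* if, for some scale, instrument and sign,
$$\lambda_{\min}(M_1^\top M_1\pm\tau_gW_g)>2\tau_g^2. \tag{3}$$
All other equations are declared *shared*.

An order of the variables defines $d$ equations, with $P$ the set of predecessors of $j$. PAIR reports

- *no change* if some order has only shared equations;
- a *mechanism change* if every order has a regime-specific equation;
- a *scale change* otherwise.

Dynamic programming over subsets checks all orders. The total number of arithmetic operations is at most $N^2+2^d\log N$ times a polynomial in $k$.

**Origins of the ingredients.** Testing a smallest eigenvalue follows Anderson & Rubin (1949). Using levels as instruments for differences follows Anderson & Hsiao (1981). Identification from changing and persistent volatility is due to Rigobon (2003) and Lewis (2021), among others. Saha & Ramdas (2023) pair observations to obtain distribution-free martingales. The threshold is the mixture bound of de la Peña et al. (2004).

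## 4 Theory

Theorem 1 gives the level, the power and the converse. Corollary 2 and Proposition 3 treat heavy tails and the meaning of the gaps. Appendix A contains the proofs. For $\chi\in\{\kappa,\Delta\}$, define
$$N_\ell(\chi)=\frac{\ell}{\chi}+\sqrt{\frac{J\ell}{\Delta\chi}},\qquad N_\ell(0)=\infty.$$

**Theorem 1** (Validity and optimality of the report). *Let $0<\alpha\le1/8$.*

*(i) Level. For all $N$, $d$ and $p$, PAIR reports no change with probability at least $1-\alpha$ under $\mathscr H_1$. It reports a mechanism change with probability at most $\alpha$ under $\mathscr H_0(m)$.*

*(ii) Power. Let Assumption 1 hold with $J\ge J_0$, let $m\le KN^{(q-2)/(2q-2)}$, and put $\ell=\log\{\alpha^{-1}\log_2(2J/J_0)\}$. For each $\alpha'>0$ there is a constant $C_\star=C_\star(d,p,K,q,\alpha')$ with the following property. If*
$$N\ge C_\star\max\{N_\ell(\chi),\;J\log(2+1/\chi)\} \tag{4}$$
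*for $\chi=\kappa$, then PAIR reports a mechanism change with probability at least $1-\alpha'$. If (4) holds for $\chi=\Delta$, it reports a scale or mechanism change with probability at least $1-\alpha'$.*

*(iii) Converse. Let $1\le J<N$ and $\ell=\log(1/\alpha)$. Fix any two Gaussian regimes satisfying Assumption 1(ii)–(iii), with gaps computed at $\pi_0=\pi_1=1/2$. Suppose a test rejects with probability at least $3/4$ under every labeling of these regimes with at most $J$ switches and $\pi_0,\pi_1\ge1/4$.*

- *If it has level $\alpha$ on the stable Gaussian models (1) with common coefficients and at most $J$ switches of the variances, then $N\ge cN_\ell(\kappa)$.*
- *If it has level $\alpha$ on the stable Gaussian models in $\mathscr H_1$, then $N\ge cN_\ell(\Delta)$.*

*Here $c>0$ depends only on $d,p,K,q$.*

With $J_0=J$, parts (ii) and (iii) match up to a constant whenever $N/J\ge C_\star\log(2+1/\chi)$. Underestimating $J$ leaves the level intact and adds only an iterated logarithm to $\ell$. A scale change in $\mathscr H_0(m)$ that satisfies the conditions of (ii) with $\chi=\Delta$ is reported correctly with probability at least $1-\alpha-\alpha'$.

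SEAM associates detection with $\Delta$ and attribution with $\kappa$. Theorem 1 shows that $\kappa$ alone determines the cost of attribution only up to about $\ell\Delta/\kappa$ switches. Beyond that point the product $\Delta\kappa$ determines it. A large change in the noise then makes a small change in a coefficient easier to find, because it helps to reveal the regimes.

**Corollary 2** (Consistency of all three answers). *Fix $J$, $J_0$ and $m\ge J$, and take $\alpha=1/N$. Under $\mathscr H_1$, PAIR reports no change with probability tending to one. Now let two fixed regimes satisfy Assumption 1 with $4q$ replaced by any $2+\iota>2$. With probability tending to one, PAIR reports a scale change if the coefficients agree and some variance differs, and a mechanism change if $\kappa>0$.*

For an order $\sigma$, regress each variable on the lags and its predecessors in regime $r$. Let $\vartheta_r^\sigma=(b_r^\sigma,\omega_r^\sigma)$ collect the population coefficients and residual variances. Put $\Gamma_r=\mathbb E_rw_tw_t^\top$, $D=\Gamma_1-\Gamma_0$ and $\delta=\|D\|$.

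**Proposition 3** (The gaps as distances). *Under Assumption 1, with constants depending only on $d,p,K$,*
$$\Delta\asymp\delta^2\asymp|\vartheta_1^\sigma-\vartheta_0^\sigma|^2\quad\text{for every }\sigma,\qquad \kappa\asymp\min_\sigma|b_1^\sigma-b_0^\sigma|^2.$$
*Moreover, fix two DAGs that contain a reversed edge, and fix which of the other parameters the regimes share. Then $\kappa>0$ for Lebesgue-almost every parameter value at which both regimes are stable.*

The comparison for $\kappa$ is a two-sided form of SEAM's covariance certificate that includes the lag coefficients. The last statement shows that almost every reversal is visible, whether or not it has the isolated anchor used in SEAM's Theorem 1(iii).

## 5 Examples

In the first two examples, $\alpha$ is fixed and $J_0=J$.

**Weak reversals.** For the two-variable reversal with small effect $\beta>0$ and unit variances, Anonymous (2027) computes $\Delta\asymp\beta^4$ and $\kappa\asymp\beta^6$. For $J\le\beta^{-7}$, Theorem 1 gives the optimal sample sizes
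$$\sqrt J\,\beta^{-4}\ \text{ for detection},\qquad \beta^{-6}+\sqrt J\,\beta^{-5}\ \text{ for attribution}.$$
So attribution with $\beta^{-2}$ unknown switches takes no more data, up to a constant, than attribution with one.

**Uninformative runs.** If $\kappa\asymp\Delta$ and $\sqrt J\,\Delta\log(2+1/\Delta)\le1$, then $N\asymp\sqrt J/\Delta$ rows suffice. An average run then carries only about $J^{-1/2}$ nats. The whole series carries about $\sqrt J$ nats, whereas SEAM's code charges $J\log N$ for the true labels.

**One switch.** The two rules already differ in the simplest case.

**Proposition 4** (Separation from SEAM). *Let regime 0 be a Gaussian VAR with $p\ge1$ that satisfies the conditions of the asymptotic clause of SEAM's Theorem 1(i). Let regime 1 add $\lambda/\sqrt N$ to one lag coefficient, with one switch at $\lfloor N/2\rfloor$. Fix $\alpha$, $\alpha'$ and $m=J_0=8$. For every sufficiently large fixed $\lambda$, PAIR reports a mechanism change with probability at least $1-\alpha'$ for all large $N$. SEAM does so with probability tending to zero.*

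## 6 Limitations and Conclusion

**Limitations.** The rates are sharp for fixed $d$, $p$ and conditioning; we do not track how the constants depend on these. The threshold is conservative, and we report no experiments. Power is proved for two regimes of comparable size whose average run has at least logarithmic length. With skewed innovations, the level covers at most $m$ changes of law. PAIR returns the decision only, so labels and graphs must still be estimated, for example by SEAM.

**Conclusion.** A change can be attributed to the mechanisms without locating the regimes. This can be done with finite-sample error control and, for Gaussian regimes, with the fewest rows that any test needs, up to a constant.

## A Proofs

Constants $c,C>0$ depend only on $d,p,K,q$ and may change between lines. A subscript $\zeta$ or $\alpha'$ shows further dependence. For a fixed equation, we split $\theta=(\theta_v,\theta_x)$ in the same way as $y_t=(v_t,x_{t,j})$.

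### A.1 Finite-sample validity (Theorem 1(i))

**Lemma 5** (Mixture bound; de la Peña et al., 2004). *Let $S$ be a random vector and let $0\le U\le V$ be random variables. Suppose that*
$$\mathbb E\big[\cosh(\lambda|S|)\,e^{-\lambda^2U/2}\big]\le1\quad\text{for all }\lambda\in\mathbb R. \tag{5}$$
*Then $|S|^2>(N+V)\{2\ell+\log(1+V/N)\}$ with probability at most $e^{-\ell}$, for every $\ell>0$.*

*Proof.* Integrating (5) over $\lambda\sim\mathcal N(0,1/N)$ gives
$$\mathbb E\Big[(1+U/N)^{-1/2}\exp\frac{|S|^2}{2(N+U)}\Big]\le1.$$
Markov's inequality proves the claim with $U$ in place of $V$, and the boundary increases with $U$. □

Assume $\mathscr H_0(m)$. Fix a topological order of the common DAG, one of its $d$ equations, a scale and an instrument. There is a deterministic unit vector $\theta$ with $\theta^\top y_t=\theta_x\varepsilon_{t,j}$ for all $t$.

**The coefficient statistic.** The vector $M_g\theta$ is the sum over odd $t\in\mathcal T$ of
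$$T_t=g(t)\,v_t\,\theta_x(\varepsilon_{t,j}-\varepsilon_{t+1,j}).$$
At most $m$ terms, at deterministic times, involve an asymmetric difference. Their sum has norm at most $R_g$. Let $S$ be the sum of the remaining terms, and let $U$ be the sum of their squared norms. Then $U\le V_g$, because $|w_t|^2|w_t-w_{t+1}|^2\le3|w_t|^4+|w_{t+1}|^4$.

For a remaining term, condition on $u_1$, the innovations before $t$, $\varepsilon_{t,P}$ and $|\varepsilon_{t,j}-\varepsilon_{t+1,j}|$. This determines $g(t)$ and all earlier terms. It also determines $v_t$, since $P$ contains the same-time ancestors of its members. So $T_t$ is conditionally a fixed vector multiplied by a fair sign.

The function $x\mapsto\cosh\sqrt x$ is convex. Hence, for any vectors $x$ and $y$,
$$\tfrac12(\cosh|x+y|+\cosh|x-y|)\le\cosh|x|\cosh|y|\le e^{|y|^2/2}\cosh|x|.$$
Applying this term by term proves (5), as in Pinelis (1994) and de la Peña (1999). Therefore $\Pr(|M_g\theta|>\tau_g)\le e^{-\ell_s}$.

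**The variance statistic.** Now assume $\mathscr H_1$, and put $Z_t=(\theta^\top y_t)^2\le|w_t|^2$. We use a martingale for sampling without replacement (cf. Serfling, 1974). Let $\mathscr G_t$ be generated by $u_1$, the innovations up to time $t$, and the unordered collection of the innovations in $\mathcal T$. For $t\in\mathcal T$, let $N_t$ count the rows of $\mathcal T$ after $t$. Let $\bar Z_t$ be the mean of $Z_t,\dots,Z_{t+N_t}$. Exchangeability gives $\mathbb E[Z_t\mid\mathscr G_{t-1}]=\bar Z_t$.

Let $t_i$ be the first row of $I_i$, where $i<n$. Telescope the conditional expectations of the block sum, using $\bar Z_{t+1}=\bar Z_t-(Z_t-\bar Z_t)/N_t$. This gives
$$\sum_{t\in I_i}Z_t-L\bar Z_{t_i}=\sum_{t\in I_i}\frac{(n-i)L}{N_t}(Z_t-\bar Z_t).$$
Multiplying by $g_i(n-i+1)/n$ and summing over $i<n$ yields
$$\theta^\top W_g\theta=\sum_tT_t',\qquad T_t'=g(t)c_t(Z_t-\bar Z_t),\qquad c_t=\frac{n-i+1}{n}\cdot\frac{(n-i)L}{N_t}.$$

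Here $0\le c_t\le1$ and $c_t^2/(N_t+1)\le2/(nL)$. Thus $c_t^2\bar Z_t^2\le c_t^2\,\mathbb E[Z_t^2\mid\mathscr G_{t-1}]\le2Q$. Since $Z_t,\bar Z_t\ge0$,
$$U':=\sum_t\big(T_t'^2+\mathbb E[T_t'^2\mid\mathscr G_{t-1}]\big)\le\sum_tg(t)^2(|w_t|^4+4Q)\le V_g.$$

Given $\mathscr G_{t-1}$, the term $T_t'$ takes finitely many values and has mean zero. The inequality $e^{x-x^2/2}\le1+x+x^2/2$ then gives $\mathbb E\exp(\lambda\sum_tT_t'-\lambda^2U'/2)\le1$, as in Bercu & Touati (2008). Averaging over $\pm\lambda$ proves (5). Therefore $\Pr(|\theta^\top W_g\theta|>\tau_g)\le e^{-\ell_s}$.

**Union bound.** Over the $d$ equations, both statistics, and all instruments and scales, the failure probabilities sum to at most $\alpha\sum_s1/\{(s+1)(s+2)\}\le\alpha$. Outside these failures, the vector $\theta$ rules out (2) under $\mathscr H_0(m)$, because $\tau_1\le\tau_g$. Under $\mathscr H_1$ it also rules out (3). So the chosen order has no regime-specific equation in the first case, and only shared equations in the second. □

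### A.2 Proof of Proposition 3 (the gaps)

**Nondegeneracy.** Stability gives $\Gamma_r\preceq CI$. Given the earlier past, the rows $(x_{t-p},\dots,x_{t+1})$ are mapped to their innovations by an invertible affine map whose linear part is bounded. Their covariance is therefore at least $cI$, and in particular $\Gamma_r\succeq cI$.

For $a=(a_0,\dots,a_p)$, the coefficients of $a^\top(w_t-w_{t+1})$ on these rows are $-a_0,\ a_0-a_1,\ \dots,\ a_p$. They have norm at least $c|a|$. So for every equation, $\Psi_r=\mathbb E_r\,v_t(v_t-v_{t+1})^\top$ satisfies
$$\Psi_r+\Psi_r^\top=\mathbb E_r(v_t-v_{t+1})(v_t-v_{t+1})^\top\succeq cI,\qquad\|\Psi_r\|\le C. \tag{6}$$

**Regressions.** Let $b_r$ and $\omega_r$ be the population coefficient and residual variance of an equation. Let $e_t$ be the residual of $\xi_{t,j}$ regressed on $\xi_{t,P}$. At every time, stationary or not,
$$x_{t,j}=b_{z_t}^\top v_t+e_t,\qquad \mathbb Ev_te_t=\mathbb Ev_te_{t+1}=0,\qquad\mathbb Ee_t^2=\omega_{z_t}. \tag{7}$$

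The $d$ residuals of an order are uncorrelated. Hence $F_r$ and the covariance $\Sigma_r$ of $\xi_t$ in regime $r$ are polynomials in $\vartheta_r^\sigma$. From $\Gamma_r=F_r\Gamma_rF_r^\top+\Sigma_r$ we obtain
$$D-F_1DF_1^\top=F_1\Gamma_0F_1^\top-F_0\Gamma_0F_0^\top+\Sigma_1-\Sigma_0. \tag{8}$$
Summing the geometric series gives $\delta\le C|\vartheta_1^\sigma-\vartheta_0^\sigma|$. The reverse inequality holds because regression parameters are Lipschitz in $\Gamma$ on the convex set $cI\preceq\Gamma\preceq CI$.

**Comparison with the gaps.** Every DAG is contained in the complete graph of some order. For a complete graph with parameter $\vartheta=(b,\omega)$,
$$\mathcal L_r=\frac12\sum_j\Big[\frac{\omega_{r,j}+\mathbb E_r\{(b_j-b_{r,j})^\top v_{t,j}\}^2}{\omega_j}-1-\log\frac{\omega_{r,j}}{\omega_j}\Big],$$
where $v_{t,j}$ is the regressor of equation $j$. On $\{\mathcal L_r\le C\}$, the coefficients are bounded and the variances are bounded above and below. There, $\mathcal L_r\asymp|\vartheta-\vartheta_r^\sigma|^2$.

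Both gaps are at most $C$ and $\pi_r\ge1/K$, so the minimizers lie in such sets. Minimizing over a common $\vartheta$ gives the claim for $\Delta$, since each order parametrizes all one-regime models. Minimizing over $\sigma$, a common $b$ and separate variances gives the claim for $\kappa$.

**Generic reversals.** For each order, $b_1^\sigma-b_0^\sigma$ is a rational function of the parameters. Set all variances to 1, the two coefficients of the reversed edge to $\beta\ne0$, and all other coefficients to 0. The later endpoint of the edge then has slope $\beta$ on the earlier one in one regime, and $\beta/(1+\beta^2)$ in the other. So none of these finitely many rational functions vanishes identically, and their zero sets have measure zero. □

### A.3 Truncation

Fix a scale, and let $\Phi_{t,t'}=F_{z_t}\cdots F_{z_{t'+1}}$, with $\Phi_{t,t}=I$. For $t>L$, put $\check w_t=\sum_{t'=t-L}^t\Phi_{t,t'}\xi_{t'}$. A check mark denotes a quantity computed from $\check w$. The truncated rows of $I_i$ depend only on the innovations in $I_{i-1}\cup I_i$.

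**Lemma 6** (Moments). *Let Assumption 1 hold.*

*(a) We have $\|w_t\|_{4q}+\|\check w_t\|_{4q}\le C$ and $\|w_t-\check w_t\|_{4q}\le Ce^{-L/K}$.*

*(b) We have $\|\mathbb E\check w_t\check w_t^\top-\Gamma_0\|\le C(\delta+e^{-L/K})$. If the label is $r$ throughout $I_{i-1}\cup I_i$, the joint second moments of the truncated rows of $I_i$ are within $Ce^{-L/K}$ of their values under $\mathbb E_r$.*

*(c) For any set $\mathcal S$ of rows, the centered sums of $\check w_t\check w_t^\top$ and of $\check w_t\check w_{t+1}^\top$ over $\mathcal S$ have $L^{2q}$ norm at most $C\sqrt{|\mathcal S|}$.*

*Proof.* Part (a) follows from Minkowski's inequality and $w_t-\check w_t=\Phi_{t,t-L-1}w_{t-L-1}$. The same argument for the stationary process gives the second claim of (b).

By (8), the second moments $\Gamma(t)$ of a process started at zero satisfy
$$\Gamma(t)-\Gamma_0=F_{z_t}(\Gamma(t-1)-\Gamma_0)F_{z_t}^\top+z_t(D-F_1DF_1^\top).$$
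Iterating $L+1$ times proves the first claim of (b).

For (c), we use the projection argument of Wu (2005). Write each centered summand as $\sum_{l\ge0}\Pi_{t,l}$, where $\Pi_{t,l}$ is the change in its conditional expectation when $\varepsilon_{t+1-l}$ is revealed. Replacing that innovation by an independent copy shows that $\|\Pi_{t,l}\|_{2q}\le Ce^{-l/K}$. For fixed $l$, these are martingale differences in $t$. Burkholder's inequality gives $\|\sum_t\Pi_{t,l}\|_{2q}^2\le C\sum_t\|\Pi_{t,l}\|_{2q}^2$. Take square roots and sum over $l$. □

### A.4 The statistics under a change

Fix a positive $\chi\in\{\kappa,\Delta\}$ and put $h=\sqrt\chi$. Proposition 3 gives $h\le C\delta$, and $\delta\le C$.

At a given scale, let $r_i$ be the label of the first row of $I_i$. Let $\bar\pi_r$ be the fraction of $i\in\{1,\dots,n\}$ with $r_i=r$. We assign the *profile* $f_i=1$ to the constant instrument. We will find a second instrument $g^\star$ with profile $f_i=n^{-1}\sum_{1\le l<i}(r_i-r_l)$. For either profile, put
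$$\mu_r=\frac1n\sum_{i:\,r_i=r}f_i,\qquad \nu=\frac1{n^2}\sum_{i<l}f_i(r_i-r_l).$$
For an equation and a unit vector $\theta$, put $\gamma_r=\theta_v+\theta_xb_r$ and $\rho=|\gamma_0|+|\gamma_1|$. When compared with $W_g$, the matrix $D$ is restricted to the coordinates of $y_t$.

**Lemma 7** (Uniform approximation). *Assume the setting of Theorem 1(ii), and let $\eta>0$. Suppose (4) holds with $C_\star$ sufficiently large, depending also on $\eta$. Then there are a scale with $\bar\pi_0,\bar\pi_1\ge1/(2K)$, an instrument $g^\star$ and a number $a$ with $0<|a|\le C$ for which the following holds with probability at least $1-\alpha'$. For $g^\star$ with this $a$, for $g\equiv1$ with $a=1$, and for all equations and unit vectors $\theta$,*
$$\Big|\frac{M_g\theta}{nLa}-\frac12\sum_r\mu_r\Psi_r\gamma_r\Big|\le\eta(\rho+h), \tag{9}$$
$$\Big\|\frac{W_g}{nLa}-\nu D\Big\|\le\eta\delta,\qquad\tau_g\le\eta\,nL|a|h. \tag{10}$$

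*Proof.* Let $\zeta>0$ be small; it is chosen at the end.

*Step 1: the scale.* Take the first $s$ with $n\ge J/\zeta$. Then $n\le2J/\zeta$ and $\ell_s\le C_\zeta\ell$. If $C_\star$ is large enough given $\zeta$, this scale exists, $nL\ge(1-C\zeta)N$ and $L\ge c\zeta N/J$. Put $a_0=\min(1,\sqrt L\,\delta)$, so that $h\le Ca_0$. Enlarging $C_\star$ gives
$$Le^{-L/K}\le\zeta h^2,\qquad \sqrt{N\ell_s}\le\zeta Na_0h,\qquad na_0^2\ge1/\zeta. \tag{11}$$
The first inequality uses the second term of (4). The second uses $Na_0^2h^2\ge\min(N\chi,\ c\zeta N^2\Delta\chi/J)$. The third uses $na_0^2\ge\min(n,\ cN\chi)$.

Call $i\in\{1,\dots,n\}$ *pure* if the label is constant on $I_{i-3}\cup\dots\cup I_i$. At most $4J\le4\zeta n$ indices are impure. It follows that $\bar\pi_r\ge\pi_r-C\zeta\ge1/(2K)$.

*Step 2: the instrument.* Choose $o$ with $|D[o]|\ge\delta/k$. The variable $\check X_i$ depends only on the innovations in $I_{i-3}\cup I_{i-2}$. By Lemma 6 and (11), for all $i$ and $l$,
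$$\|\check X_i-\mathbb E\check X_i\|_{2q}\le C,\qquad|\mathbb E\check X_i-\mathbb E\check X_l|\le C\sqrt L\,\delta.$$

For pure $i$, the law of $\check X_i$ depends only on $r_i$. Let $X^{(0)}$ and $X^{(1)}$ be independent with these two laws. For small $\zeta$, their means differ by at least $\sqrt L\,\delta/(2k)$. Define $a=\mathbb E\phi(X^{(1)}-X^{(0)})$. Since $\phi$ is odd,
$$\mathbb E\phi(\check X_i-\check X_l)=a(r_i-r_l)\qquad\text{for pure }i,l\text{ with }l\le i-2.$$

By Chebyshev's inequality, there is $C_1\ge1$ such that clipping gives $|a|\ge1/2$ whenever $L\delta^2>C_1$. Let $g^\star$ use clipping in that case and the identity otherwise. In both cases $|a|\asymp a_0$, and for all $i$ and $l$,
$$|\mathbb E\phi(\check X_i-\check X_l)|\le C|a|,\qquad\|\phi(\check X_i-\check X_l)\|_{2q}\le C.$$
Counting the pairs that are adjacent or contain an impure index, we obtain
$$|\mathbb E\check g_i|\le C|a|,\qquad\sum_i|\mathbb E\check g_i-af_i|\le C\zeta n|a|.$$
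Also $\|\check g_i\|_{2q}\le C$, and $\|g_i-\check g_i\|_{2q}\le C\sqrt Le^{-L/K}$ because $\phi$ is Lipschitz.

Let $U_i$ and $U_i^\circ$ be deterministic matrices of norm at most $C$, with $\sum_i\|U_i-U_i^\circ\|\le C\zeta n$. Each of the at most $n^2$ variables $\phi(\check X_i-\check X_l)$ is independent of all but $Cn$ of the others. So the entries of $n^{-1}\sum_i\check g_iU_i$ have variance at most $C/n$. With (11), this gives
$$\mathbb E\Big\|\frac1n\sum_i\check g_iU_i-\frac an\sum_if_iU_i^\circ\Big\|\le C(n^{-1/2}+\zeta|a|)\le C\sqrt\zeta\,|a|. \tag{12}$$
The moment bounds and (12) hold trivially for the constant instrument with $a=1$. The remaining steps apply to both instruments.

*Step 3: the coefficient statistic.* Write $M_g=\sum_ig_iY_i$, where $Y_i=\sum_{t\in I_i\text{ odd}}v_t(y_t-y_{t+1})^\top$. The matrix $\check Y_i$ is independent of the innovations up to block $i-2$. These determine $\check g_l$ for $l\le i$ and $\check Y_l$ for $l\le i-2$. So the terms $\check g_i(\check Y_i-\mathbb E\check Y_i)$ are orthogonal when their indices differ by at least two. Each has $L^2$ norm at most $C\sqrt L$. Adding the truncation errors and using (11),
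$$\mathbb E\Big\|M_g-\sum_i\check g_i\,\mathbb EY_i\Big\|\le C\big(\sqrt N+NLe^{-L/K}\big)\le C\zeta N|a|h. \tag{13}$$

By (7), $\theta^\top y_t=\theta_xe_t+\gamma_{z_t}^\top v_t$. Hence, exactly, $(\mathbb EY_i)\theta=L\sum_rU_{i,r}\gamma_r$, where
$$U_{i,r}=\frac1L\sum_{t\in I_i\text{ odd}}\big(\mathbf 1\{z_t=r\}\,\mathbb Ev_tv_t^\top-\mathbf 1\{z_{t+1}=r\}\,\mathbb Ev_tv_{t+1}^\top\big).$$
These matrices are bounded and do not depend on $\theta$. For pure $i$, they lie within $Ce^{-L/K}$ of $U_{i,r}^\circ=\frac12\mathbf 1\{r_i=r\}\Psi_r$. Apply (12) for each $r$ and add (13). This bounds the left side of (9), for all $\theta$ at once, by $\rho+h$ times a random variable of mean at most $C\sqrt\zeta$.

*Step 4: the variance statistic.* Truncation changes $W_g$ by at most $CNLe^{-L/K}$ in $L^1$. Put
$$H_i=L(\check G_i-\mathbb E\check G_i),\qquad U_i=\frac1n\sum_{l>i}\mathbb E(\check G_i-\check G_l).$$
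Then
$$\check W_g=L\sum_i\check g_iU_i+\sum_i\frac{n-i}{n}\,\check g_iH_i-\frac1n\sum_i\check g_i\sum_{l>i}H_l.$$
The second term has $L^1$ norm at most $C\sqrt N$, by the orthogonality argument of Step 3. So does the third, by Cauchy–Schwarz and Lemma 6(c).

Lemma 6(b) gives $\|U_i\|\le C\delta$. With $U_i^\circ=n^{-1}\sum_{l>i}(r_i-r_l)D$, it also gives
$$\sum_i\|U_i-U_i^\circ\|\le C(J\delta+ne^{-L/K})\le C\zeta n\delta.$$
Applying (12) to $U_i/\delta$ shows that $\mathbb E\|W_g/(nLa)-\nu D\|\le C\sqrt\zeta\,\delta$.

*Step 5: the threshold.* Hölder's inequality gives $\mathbb EV_g\le CN$. It also bounds each $\bar g(t)|w_t||w_t-w_{t+1}|$ by $C$ in $L^q$, so
$$\mathbb ER_g\le Cm^{1-1/q}N^{1/q}\le C\sqrt N.$$
With probability at least $1-\alpha'/2$, both thresholds therefore satisfy $\tau_g\le C_{\alpha'}\sqrt{N\ell_s}\le C_{\alpha'}\zeta N|a|h$.

There are only $d2^{d-1}$ equations. For $\zeta$ small enough in terms of $\eta$ and $\alpha'$, Markov's inequality and a union bound finish the proof. □

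### A.5 Detection and attribution (Theorem 1(ii))

We work on the event of Lemma 7, with $\eta$ small. Let $[01]$, $[010]$ and so on count the occurrences of each pattern as a subsequence of $r_1,\dots,r_n$. Then $[01]+[10]=\bar\pi_0\bar\pi_1n^2$, and the two profiles give:

| Instrument | $\mu_0$ | $\mu_1$ | $\nu$ |
|---|---|---|---|
| constant | $\bar\pi_0$ | $\bar\pi_1$ | $\nu_1=([10]-[01])/n^2$ |
| $g^\star$ | $-[10]/n^2$ | $[01]/n^2$ | $\nu_\star=([010]+[101])/n^3$ |

Since $1\le|\theta_v|+|\theta_x|\le|\gamma_0|+C|\theta_x|$, we have
$$\rho\le\tfrac12\quad\Longrightarrow\quad|\theta_x|\ge c. \tag{14}$$

**Changed coefficients.** Fix $c_1>0$. We claim that, for $\eta$ small enough given $c_1$, every equation with $|b_1-b_0|\ge c_1h$ satisfies (2).

Otherwise some unit $\theta$ has $|M_1\theta|,|M_{g^\star}\theta|\le\sqrt2\,\tau_{g^\star}$. By (9) and (10), both rows of the table then satisfy
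$$|\mu_0\Psi_0\gamma_0+\mu_1\Psi_1\gamma_1|\le C\eta(\rho+h).$$
The $2\times2$ matrix of the $\mu_r$ has bounded entries and determinant
$$\frac{\bar\pi_0[01]+\bar\pi_1[10]}{n^2}\ge\bar\pi_0\bar\pi_1\min_r\bar\pi_r\ge c.$$
Inverting it and using (6) gives $\rho\le C\eta(\rho+h)$. For small $\eta$, this implies $\rho\le C\eta h\le1/2$. But (14) then gives
$$\rho\ge|\gamma_1-\gamma_0|=|\theta_x||b_1-b_0|\ge cc_1h,$$
a contradiction for small $\eta$.

For $\chi=\kappa$, Proposition 3 shows that every order contains such an equation, for a suitable constant $c_1$. So PAIR reports a mechanism change.

**Changed variances.** Let $\chi=\Delta$, so that $h\asymp\delta$. By Proposition 3, there is $c_0>0$ such that every order has an equation with
$$|b_1-b_0|+|\omega_1-\omega_0|\ge2c_0h.$$
We show that it is not declared shared. Let $c_1\le c_0$. By the claim above, we may assume $|b_1-b_0|<c_1h$, and then $|\omega_1-\omega_0|\ge c_0h$.

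Take an occurrence $(i,i')$ of $01$ and an occurrence $(l,l')$ of $10$. Either $i'<l'$ and $(i,i',l')$ is an occurrence of $010$, or $l'<i'$ and $(l,l',i')$ is an occurrence of $101$. The triple and the omitted index determine both pairs. Hence $[01][10]\le n([010]+[101])$, and
$$(\bar\pi_0\bar\pi_1)^2=\nu_1^2+4[01][10]/n^4\le\nu_1^2+4\nu_\star.$$
So one of the two instruments, call it $g$, has $|\nu|\ge c$. Choose the sign in (3) so that $\pm a\nu(\omega_1-\omega_0)>0$.

Let $\theta$ be any unit vector. By (7),
$$|\theta^\top D\theta-\theta_x^2(\omega_1-\omega_0)|\le C\rho^2.$$
We choose a small $c_2$ first, then $c_1$, then $\eta$.

*Case $\rho^2\le c_2h$.* By (14) and (10), $\pm\theta^\top W_g\theta\ge c\,nL|a|h>2\tau_g$.

*Case $\rho^2>c_2h$.* Since $h\le C$, we have $h\le C\rho/\sqrt{c_2}$. By (6), the matrix $\sum_r\bar\pi_r\Psi_r$ has symmetric part at least $cI$. Also $|\gamma_1-\gamma_0|\le c_1h$. Therefore (9) gives
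$$\frac{|M_1\theta|}{nL}\ge c\rho-Cc_1h-\eta(\rho+h)\ge\frac{c\rho}{2}.$$
By (10), $\|W_g\|\le CnLh$ and $\tau_g\le C\eta nLh$. Consequently
$$|M_1\theta|^2\pm\tau_g\theta^\top W_g\theta-2\tau_g^2\ge(nL)^2(cc_2h-C\eta h^2)>0.$$

In both cases the quadratic form in (3) exceeds $2\tau_g^2$, so (3) holds. No order has only shared equations, and PAIR reports a change. □

### A.6 The lower bound (Theorem 1(iii))

For laws $\mathbb P,\mathbb Q$ and an event $E$, the data-processing inequality gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(E)\log\frac1{\mathbb Q(E)}-\log2. \tag{15}$$
If $\mathbb P(E)\ge1/2$ and $\mathbb Q(E)\le\alpha\le1/8$, the right side is at least $\ell/6$.

Take $\chi=\kappa$ for the first claim and $\chi=\Delta$ for the second. Fix an order that minimizes $|b_1^\sigma-b_0^\sigma|$. Since the innovations are Gaussian, regime $r$ has the same transition law as the Gaussian model with this order and parameter $\vartheta_r=(b_r,\omega_r)$. All laws below have the same initial distribution.

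**One switch.** Let $\mathbb P$ switch from regime 0 to regime 1 at $\lfloor N/2\rfloor$. Obtain $\mathbb Q$ by replacing $\vartheta_1$ with $(b_0,\omega_1)$ if $\chi=\kappa$, and with $\vartheta_0$ if $\chi=\Delta$. This is a stable law in the relevant null class. By Proposition 3, the parameter moves by at most $C\sqrt\chi$, so each row contributes at most $C\chi$ to the divergence. Hence (15) gives
$$N\chi\ge c\ell. \tag{16}$$

It remains to prove $N^2\Delta\chi\ge cJ\ell$. Let $c_3>0$ be a small constant. If $J<24$ or $N\Delta>c_3J$, this follows from (16), $\Delta\ge\chi$ and $\ell\ge1$. So assume $J\ge24$ and $N\Delta\le c_3J$.

**Random labels.** We use a random-sign construction (Ingster & Suslina, 2003) on both hypotheses. Cut the rows into $J$ blocks of length at most $L=2N/J$, and give the blocks independent fair labels. Let $\mathbb P$ be the resulting law of the series. By Chebyshev's inequality, some regime has fewer than $N/4$ rows with probability at most $8/J\le1/3$. The test therefore rejects with $\mathbb P$-probability at least $1/2$.

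Write the two parameters as $\bar\vartheta\pm\psi$. If $\chi=\kappa$, let $\psi'$ be $\psi$ with its coefficient part set to zero. If $\chi=\Delta$, let $\psi'=0$. In either case,
$$|\psi'|^2\le|\psi|^2\le C\Delta,\qquad|\psi-\psi'|^2\le C\chi.$$
Let $\mathbb Q$ use the same random labels with parameters $\bar\vartheta\pm\psi'$.

Both of these parameters have the same companion matrix $\bar F$, and $\|\bar F-F_0\|\le C\sqrt\Delta\le C\sqrt{c_3}$. Expanding its powers around $F_0$ gives $\|\bar F^t\|\le C(e^{-1/K}+C\sqrt{c_3})^t$. So $\bar F$ is uniformly stable for small $c_3$. Thus $\mathbb Q$ is a mixture of null laws, and the test rejects with $\mathbb Q$-probability at most $\alpha$.

**Divergence of one block.** Let $\Lambda(\vartheta)$ be the log-likelihood of a block given the earlier rows, and put
$$\varphi(y)=\log\tfrac12\big(e^{\Lambda(\bar\vartheta+y)}+e^{\Lambda(\bar\vartheta-y)}\big).$$
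A block's label is independent of the past. Its conditional densities under $\mathbb P$ and $\mathbb Q$ are therefore $\mathsf p=e^{\varphi(\psi)}$ and $\mathsf q=e^{\varphi(\psi')}$. Let $R=\varphi(\psi)-\varphi(\psi')$. Since $|\mathsf p-\mathsf q|=(\mathsf p+\mathsf q)\tanh(|R|/2)$,
$$\mathrm{KL}(\mathsf p\|\mathsf q)\le\int(\mathsf p-\mathsf q)R\le\frac12\int(\mathsf p+\mathsf q)R^2. \tag{17}$$

Let $\mathcal D_1$ and $\mathcal D_2$ be the suprema of $|\nabla\Lambda|$ and $\|\nabla^2\Lambda\|$ over the coordinate box with opposite corners $\vartheta_0$ and $\vartheta_1$. On the corresponding centered box, $\|\nabla^2\varphi\|\le\mathcal D_2+\mathcal D_1^2$. Since $\varphi$ is even, $\nabla\varphi(0)=0$. It follows that
$$|R|\le|\psi|\,|\psi-\psi'|\,(\mathcal D_2+\mathcal D_1^2).$$

Now let the past follow $\mathbb P$, and generate the block from any one $\vartheta^\circ$ of the four parameters. Stability gives $\|w_t\|_8\le C$. Since $\mathcal D_2\le C\sum_t(1+|w_t|^2)$, we have $\|\mathcal D_2\|_4\le CL$. The score $\nabla\Lambda(\vartheta^\circ)$ is a martingale whose increments are bounded in $L^4$, so its $L^4$ norm is at most $C\sqrt L$. Moreover $\mathcal D_1\le|\nabla\Lambda(\vartheta^\circ)|+2|\psi|\mathcal D_2$ and $L|\psi|^2\le C$. Hence $\|\mathcal D_1\|_4\le C\sqrt L$, and
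$$\mathbb ER^2\le CL^2\Delta\chi.$$

By (17) and the chain rule over the $J$ blocks, $\mathrm{KL}(\mathbb P\|\mathbb Q)\le CN^2\Delta\chi/J$. Now (15) gives $N^2\Delta\chi\ge cJ\ell$. Together with (16), this proves $N\ge cN_\ell(\chi)$. □

### A.7 Proofs of Corollary 2 and Proposition 4

*Proof of Corollary 2.* Theorem 1(i) bounds false change reports and false mechanism reports by $1/N$. If the coefficients agree and a variance differs, Proposition 3 gives $\Delta>0$. So it suffices to recover the conclusion of Lemma 7 for large $N$ and arbitrary fixed $\eta,\alpha'$, after which Appendix A.5 applies. We may assume $\iota\le2$.

Proposition 3 and Lemma 6(b) use only second moments, and Lemma 6(a) holds in $L^{2+\iota}$. Fix a scale with $n\ge J/\zeta$, so that $L\to\infty$, and let $g^\star$ use clipping. Each block meets at most $J+1$ runs. Within a run, the series differs from a stationary linear process by a geometrically decaying term. The $L^1$ ergodic theorem therefore gives
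$$\check G_i-\mathbb E\check G_i\to0,\qquad(\check Y_i-\mathbb E\check Y_i)/L\to0\qquad\text{in }L^1.$$

In the proof of Lemma 7, this yields $|a|\to1$. Bound (12) holds as before, because $\phi$ is bounded. The remaining errors in Steps 3 and 4 are $o_p(N)$. For both instruments $\bar g\equiv1$, so
$$V_g\le8\Big(\sum_t|w_t|^{2+\iota}\Big)^{4/(2+\iota)}=O_p\big(N^{4/(2+\iota)}\big),\qquad R_g\le\sqrt{mV_g}.$$
Since $\ell_s=O(\log N)$, we get $\tau_g=o_p(N)$. As $h$ and $\delta$ are fixed and positive, (9) and (10) follow. □

*Proof of Proposition 4.* For large $N$, Assumption 1 holds with $J=8$ and a constant $K$ that does not depend on $\lambda$. The companion matrices differ by at least $c\lambda/\sqrt N$, and they are Lipschitz functions of $b_r^\sigma$ for every order. Proposition 3 gives $N\Delta\ge N\kappa\ge c\lambda^2$. So (4) holds with $\chi=\kappa$ for large $\lambda$ and all large $N$, which proves the claim for PAIR.

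Let $\mathbb Q$ keep regime 0 throughout. The law $\mathbb P$ of the series satisfies $\mathrm{KL}(\mathbb P\|\mathbb Q)\le C\lambda^2$. SEAM's Theorem 1(i) states that its probability of reporting a mechanism change tends to zero under $\mathbb Q$. By (15), it also tends to zero under $\mathbb P$. □
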